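# How Short Can the LoRA Rank–KL Proof Be? Spectral Bounds from Log-Probability Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the spectral rank–KL theorem for low-rank adaptation (LoRA) of a Transformer attention head. The theorem places the least expected Kullback–Leibler (KL) error of a rank-$r$ query update between two functions of a weighted singular-value tail. Its existing proof bounds the softmax Hessian near the target and then treats large score errors separately. We instead write KL as a sum of nonnegative scalar terms in the log-probability ratios. One estimate then covers errors of every size, and Jensen's inequality averages it over inputs. The hypotheses and the upper bound are unchanged. The lower bound improves by a factor of at least $e^2$, and its dependence on the key-geometry constant drops from $\Lambda$ to $\sqrt\Lambda$.

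## 1 Introduction

LoRA (Hu et al., 2022) adapts a pretrained Transformer through weight updates of small rank, which raises the question of how much accuracy the rank constraint costs. The main theorem of Anonymous (2026, Theorem 4.1) answers this question for the query projection of one attention head. The same bounds appear in Conangla Planes (2026). They read

$$\frac{a}{2e^2(1+\Lambda\sqrt{\kappa_h})}\min\{T_r,\sqrt{T_r}\}\;\le\;\mathcal E_r\;\le\;\min\{T_r/4,\sqrt{2T_r}\}. \tag{1}$$

Here $\mathcal E_r$ is the best expected attention KL at rank $r$, and $T_r$ is a weighted spectral tail of the target update. The constant $a$ is a floor on the target probabilities, while $\Lambda$ and $\kappa_h$ control the keys and the activations.

Most of the work lies in the lower bound. The softmax normalizer couples all tokens, and the existing proof handles this coupling through a Hessian estimate that holds only near the target. We absorb the normalizer into the score error. KL then splits into one scalar term per token, and the error vector can only get longer, which is harmless for a lower bound.

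**Results and contributions.** After fixing notation in Section 2, we prove (1) in two steps.

1. Theorem 3.1 shows that a centered score error of norm $x$ costs at least $ax^2/(2+x)$ in KL. The proof is one chain of scalar inequalities, with no Hessian and no case distinction.
2. Theorem 4.1 averages this estimate to obtain $\mathcal E_r\ge aT_r/(2+\sqrt{\Lambda\kappa_hT_r})$, together with the upper bound in (1). This implies the original theorem at full strength.

Appendices A and B contain the entire proof. Proposition 4.2, which the proof does not use, shows that the new lower bound cannot be improved in general by more than a factor of four.

**Positioning relative to prior work.** The model and the bounds (1) belong to the works cited above. We invoke none of their lemmas. Beyond Taylor's formula and Jensen's inequality, we use only the Eckart–Young theorem, which the original proof also cites. The KL identity and the scalar estimate that we use are known (Barron & Sheu, 1991; Abeille et al., 2021). Our contribution is the short route from them to (1), and the sharper bound it gives. Section 5 compares the two proofs, and Section 6 traces the ingredients.

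## 2 Problem Formulation

We use the setting of Anonymous (2026). A random attention row $u\sim\mathcal D$ comes with pretrained scores $z_0(u)\in\mathbb R^{n(u)}$, keys $K(u)\in\mathbb R^{n(u)\times d_k}$, and an activation $h(u)\in\mathbb R^{d_h}$. For a scale $\beta>0$, a query update $M\in\mathbb R^{d_k\times d_h}$ produces

$$z_M(u)=z_0(u)+\beta K(u)Mh(u),\qquad p_M(u)=\operatorname{softmax}(z_M(u)).$$

Throughout, the target is $p_*=p_{\Delta_*}$ for a fixed matrix $\Delta_*$ of arbitrary rank. The quantity to be bounded is

$$\boxed{\mathcal E_r=\inf_{\operatorname{rank}(M)\le r}\mathbb E\,\mathrm{KL}\big(p_*(u)\,\|\,p_M(u)\big).}$$

Let $\Pi_n=I_n-\mathbf 1\mathbf 1^\top/n$, and define the centered score error

$$d_M(u)=\beta\,\Pi_{n(u)}K(u)(M-\Delta_*)h(u).$$

Softmax ignores constant shifts, so $p_M=\operatorname{softmax}(z_{\Delta_*}+d_M)$. The downstream distribution enters through

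$$G(u)=\beta^2K(u)^\top\Pi_{n(u)}K(u),\qquad G=\mathbb E\,G(u),\qquad \Sigma=\mathbb E[h(u)h(u)^\top],$$

where both expectations are understood to be finite. With singular values listed in decreasing order, set

$$D_*=G^{1/2}\Delta_*\Sigma^{1/2},\qquad T_r=\sum_{j>r}\sigma_j(D_*)^2.$$

## 3 Log-Ratio Bounds for Softmax KL

We begin with a single row, where rank plays no role.

**Theorem 3.1 (Softmax bounds at every scale).** *Let $z,d\in\mathbb R^n$ with $\mathbf 1^\top d=0$. Put $p=\operatorname{softmax}(z)$, $q=\operatorname{softmax}(z+d)$, and $x=\|d\|_2$. For any $0\le a\le\min_ip_i$,*

$$\frac{a\,x^2}{2+x}\;\le\;\mathrm{KL}(p\,\|\,q)\;\le\;\min\{x^2/4,\sqrt2\,x\}. \tag{2}$$

The proof, in Appendix A, works with the log-ratios $\ell_i=\log(q_i/p_i)$. In these coordinates KL equals $\sum_ip_i(e^{\ell_i}-1-\ell_i)$. Every term is nonnegative, so each weight $p_i$ can be replaced by the floor $a$. No probability other than those of the target needs to be controlled.

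## 4 Spectral Rank–KL Bounds

We now average (2) over rows and optimize over $M$. The lower bound uses the two conditions of the original theorem. There are constants $\kappa_h,\Lambda\ge1$ such that

$$\mathbb E\|Ch(u)\|_2^4\le\kappa_h\big(\mathbb E\|Ch(u)\|_2^2\big)^2\ \text{ for all } C\in\mathbb R^{d_k\times d_h},\qquad G(u)\preceq\Lambda G\ \text{ almost surely}. \tag{3}$$

**Theorem 4.1 (Spectral rank–KL bounds, strengthened).** *If $G(u)$ and $h(u)$ are independent, then $\mathcal E_r\le\min\{T_r/4,\sqrt{2T_r}\}$. If moreover (3) holds and $\min_ip_{*,i}(u)\ge a>0$ almost surely, then*

$$\boxed{\frac{a\,T_r}{2+\sqrt{\Lambda\kappa_hT_r}}\;\le\;\mathcal E_r\;\le\;\min\{T_r/4,\sqrt{2T_r}\}.} \tag{4}$$

Appendix B gives the proof. To recover (1), note that $\sqrt\Lambda\le\Lambda$, so

$$\frac{aT_r}{2+\sqrt{\Lambda\kappa_hT_r}}\;\ge\;\frac{aT_r}{(2+\sqrt{\Lambda\kappa_h})\max\{1,\sqrt{T_r}\}}\;\ge\;\frac{a\min\{T_r,\sqrt{T_r}\}}{2(1+\Lambda\sqrt{\kappa_h})}.$$

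The last expression is $e^2$ times the left side of (1).

Among bounds that depend only on $a$, $\Lambda$, $\kappa_h$, and $T_r$, the lower bound in (4) is optimal up to an absolute constant.

**Proposition 4.2 (Tightness).** *For all $a\in(0,1/2]$, $\Lambda,\kappa_h\ge1$, and $T>0$, some instance satisfies the hypotheses of Theorem 4.1 with $T_0=T$ and*

$$\mathcal E_0\le\frac{4aT}{2+\sqrt{\Lambda\kappa_hT}}.$$

The instance has two tokens and is given in Appendix C.

## 5 Which Steps Are Removed?

Table 1 sets the two proofs side by side. The main saving is in its first row. The original argument builds the piecewise function $\min\{x^2,x\}$ from a local estimate and a separate extension. In order to average, it then trades that function for a rational one. The log-ratio calculation yields a rational function directly, so the local estimate, the extension, and the trade all disappear.

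**Table 1: Steps in the two proofs.** Equation and lemma numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | Present proof |
|---|---|---|
| Lower bound for one row | Hessian integral (34); probability floor along a path when $x\le1$ (36); eigenvalue bound on centered vectors (37)–(38); convexity extension to $x>1$ (40) | One scalar chain, valid for all $x$ |
| Fourth moment of the score error | Conditioning on the keys and a trace comparison, giving $\Lambda^2\kappa_h$ (Lemma D.2) | One line that reuses the second-moment identity, giving $\Lambda\kappa_h$ |
| Averaging over rows | Rational minorant and two uses of Cauchy–Schwarz (Lemma D.1) | One use of Jensen's inequality |
| Upper bound for one row | Hessian norm and score range | The same facts in scalar form |
| Rank constraint | Eckart–Young | Eckart–Young |

## 6 Related Work

**Rank–error bounds.** The plan of bounding KL row by row, averaging with a fourth moment, and truncating a weighted SVD is that of Anonymous (2026) and Conangla Planes (2026). The spectral step goes back to Eckart & Young (1936). Our Jensen step is a variant of Lemma D.1 of Anonymous (2026), and both are instances of the fourth moment method (Berger, 1997).

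**KL and log-ratios.** Barron & Sheu (1991) compare KL with the second moment of the log-density ratio by expanding $e^\ell-1-\ell$, with constants exponential in the sup norm of $\ell$. The same identity is used for Monte Carlo estimation (Schulman, 2020) and for numerically stable evaluation (Amos, 2026). Nielsen et al. (2026) bound squared logit distance by KL when both distributions have a probability floor, and give a weaker version with one floor. The quadratic upper bound in (2) is Hoeffding's lemma (Hoeffding, 1963), for which we include the standard variance proof.

**Self-concordance.** Building on Bach (2010), Abeille et al. (2021, Lemma 8) bound a Taylor remainder using the factor $1/(2+|t|)$. Our scalar estimate is their inequality for the exponential function, which we reprove. Lee et al. (2024) give a multivariate version and apply it to log-sum-exp. That result, or Theorem F.1 of Anonymous (2026), can be combined with an eigenvalue bound to give a lower bound of the same shape as (2). Those routes compare Hessians along a path. We need neither the comparison nor the eigenvalue bound.

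## 7 Limitations

The simplification concerns the lower bound. Our arguments for the upper bound and the rank constraint are essentially the known ones. We also inherit the assumptions of the original theorem, including independence and a probability floor that may be very small in practice. Proposition 4.2 is a worst-case statement at rank zero, and does not assert tightness for every rank or instance. We do not revisit the saturation, multi-head, or joint query/key results of Anonymous (2026).

## 8 Conclusion

The spectral rank–KL lower bound does not require a curvature analysis of softmax. In log-ratio coordinates, one scalar estimate captures both the quadratic and the linear growth of KL. Averaging it gives a shorter proof and a lower bound of the correct worst-case order.

## A Proof of the Softmax Bounds

*Proof of Theorem 3.1.* Put $\ell_i=\log(q_i/p_i)$ and $L=\|\ell\|_2$. Then $\sum_ip_ie^{\ell_i}=1$ and $\mathrm{KL}(p\|q)=-\sum_ip_i\ell_i$. Since $\ell-d$ is a multiple of $\mathbf 1$ and $d\perp\mathbf 1$, we have $L\ge x$.

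**Lower bound.** For $0\le s<1$ we have $e^{s\ell_i}\ge e^{-sL}\ge(1-s)^L$. Taylor's formula for the exponential therefore gives

$$
\begin{aligned}
\mathrm{KL}(p\|q)&=\sum_ip_i\,(e^{\ell_i}-1-\ell_i)=\sum_ip_i\,\ell_i^2\int_0^1(1-s)e^{s\ell_i}\,ds\\
&\ge aL^2\int_0^1(1-s)^{1+L}\,ds=\frac{aL^2}{2+L}\ge\frac{ax^2}{2+x}.
\end{aligned}
$$

**Upper bound.** Let $R=\max_i\ell_i-\min_i\ell_i$. This is also the range of $d$, so $R\le\sqrt2\,x$. Some $\ell_i$ is nonnegative, and hence $\mathrm{KL}(p\|q)\le-\min_i\ell_i\le R\le\sqrt2\,x$.

Next, $f(s)=\log\sum_ip_ie^{s\ell_i}$ satisfies $f(0)=f(1)=0$ and $f'(0)=-\mathrm{KL}(p\|q)$. By Taylor's formula, $\mathrm{KL}(p\|q)=f''(s)/2$ for some $s\in(0,1)$. Now $f''(s)$ is the variance of the $\ell_i$ under weights proportional to $p_ie^{s\ell_i}$. It is at most $R^2/4$, because every $\ell_i$ lies within $R/2$ of the midpoint of their range. Thus $\mathrm{KL}(p\|q)\le R^2/8\le x^2/4$. ∎

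## B Proof of the Spectral Bounds

We use the Eckart–Young theorem in the following form. If $D$ and $B$ are real matrices of the same size and $\operatorname{rank}(B)\le r$, then $\|B-D\|_{\mathrm F}^2\ge\sum_{j>r}\sigma_j(D)^2$, with equality for the truncated SVD $B=(D)_r$.

*Proof of Theorem 4.1.* Fix $M$ of rank at most $r$, write $v=(M-\Delta_*)h(u)$, and set

$$X=\|d_M(u)\|_2,\qquad Y=\|G^{1/2}v\|_2,\qquad\mu=\mathbb EX^2.$$

Since $X^2=v^\top G(u)v$, independence gives $\mathbb E[X^2\mid h(u)]=Y^2$. By Eckart–Young,

$$\mu=\mathbb EY^2=\|G^{1/2}M\Sigma^{1/2}-D_*\|_{\mathrm F}^2\ge T_r. \tag{5}$$

**Upper bound.** Take $M=(G^{1/2})^\dagger(D_*)_r(\Sigma^{1/2})^\dagger$, where $\dagger$ is the pseudoinverse. The columns and rows of $(D_*)_r$ lie in the ranges of $G^{1/2}$ and $\Sigma^{1/2}$, respectively. Hence $G^{1/2}M\Sigma^{1/2}=(D_*)_r$ and $\mu=T_r$. Since $\mathbb EX\le\sqrt\mu$, Theorem 3.1 gives

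$$\mathcal E_r\le\min\{\mathbb EX^2/4,\sqrt2\,\mathbb EX\}\le\min\{T_r/4,\sqrt{2T_r}\}.$$

**Lower bound.** Let $M$ again be any update of rank at most $r$. We may assume $T_r>0$, so that $\mu>0$. By (3), $X^2\le\Lambda Y^2$ almost surely. Taking $C=G^{1/2}(M-\Delta_*)$ in (3) gives $\mathbb EY^4\le\kappa_h\mu^2$. Conditioning on $h(u)$, we obtain

$$\mathbb EX^4\le\Lambda\,\mathbb E[X^2Y^2]=\Lambda\,\mathbb EY^4\le\Lambda\kappa_h\mu^2. \tag{6}$$

The function $t\mapsto1/(2+\sqrt t)$ is convex on $[0,\infty)$, being the reciprocal of a positive concave function. Apply Jensen's inequality to it at $t=X^2$, under the probability measure with density $X^2/\mu$ relative to $\mathcal D$. Using Theorem 3.1, Jensen's inequality, (6), and (5) in turn,

$$\mathbb E\,\mathrm{KL}(p_*\|p_M)\;\ge\;a\,\mathbb E\frac{X^2}{2+X}\;\ge\;\frac{a\mu}{2+\sqrt{\mathbb EX^4/\mu}}\;\ge\;\frac{a\mu}{2+\sqrt{\Lambda\kappa_h\mu}}\;\ge\;\frac{aT_r}{2+\sqrt{\Lambda\kappa_hT_r}}.$$

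The last step holds because its left side increases with $\mu$. Taking the infimum over $M$ proves (4). ∎

## C Tightness of the Lower Bound

*Proof of Proposition 4.2.* Take $d_k=d_h=\beta=1$ and $n=2$. Let $\xi$ and $\eta$ be independent Bernoulli variables with means $1/\kappa_h$ and $1/\Lambda$, and set

$$h=\sqrt{\kappa_h}\,\xi,\qquad K=\sqrt{\Lambda/2}\;\eta\,(1,-1)^\top,\qquad\Delta_*=\sqrt T.$$

Choose $z_0=(\log a,\log(1-a))^\top-K\Delta_*h$, so that $p_*=(a,1-a)$. Then $G(u)=\Lambda\eta$, $G=\Sigma=1$, and $\mathbb Eh^4=\kappa_h$. All hypotheses therefore hold, and $T_0=T$.

The only rank-zero update is $M=0$. It is exact unless $\xi=\eta=1$, which has probability $1/(\Lambda\kappa_h)$. On that event its scores differ from the target scores by $(-R,0)^\top$ plus a constant shift, where $R=\sqrt{2\Lambda\kappa_hT}$. The resulting KL is

$$aR+\log(1-a+ae^{-R})\;\le\;a(R-1+e^{-R})\;\le\;\frac{aR^2}{1+R},$$

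by $\log(1+y)\le y$ and $e^{-R}\le1/(1+R)$. Consequently,

$$\mathcal E_0\le\frac{2aT}{1+\sqrt{2\Lambda\kappa_hT}}\le\frac{4aT}{2+\sqrt{\Lambda\kappa_hT}}.\qquad∎$$
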